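# Optimal DeepWalk Embeddings of Symmetric Many-Block Models Approach Spherical Designs in Dimensions Three and Higher

Claude

*Autonomous unpublished manuscript*

## Abstract

When a graph has more communities than its embedding has dimensions, DeepWalk cannot fit the co-occurrence statistics exactly and must choose a compromise. We characterize this compromise for the symmetric stochastic block model with $K$ communities, using the softmax objective in a fixed dimension $d\ge3$ with no constraint on the vectors. Fix the ratio $p/q>1$ and the window length, take $K$ large, and let the expected degree grow faster than $(\log n)^{d+3}$. We prove that, up to the symmetries of the objective, every near optimal solution places almost all vertices close to $K$ points on a sphere. These points approximately form a spherical design of the largest possible strength. If a tight design of strength at least four with $K$ points exists and the window is long enough, the limiting configuration is exactly such a design. Examples are the icosahedron, the $E_8$ root system, and the minimal vectors of the Leech lattice. The exact statement fails in dimension two.

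## 1 INTRODUCTION

DeepWalk (Perozzi et al., 2014) assigns two vectors to each vertex of a graph and trains them to predict which vertices appear together on random walks. The dimension is chosen in advance, and it can be far smaller than the number of communities.

Much of the theory replaces the training problem by a matrix factorization that is valid in high dimension (Levy & Goldberg, 2014; Qiu et al., 2018; Zhang & Tang, 2021; Barot et al., 2021). Harker & Bhaskara (2023) analyzed the low dimensional objective itself. For a dense stochastic block model (SBM) with two well separated communities, they showed that optimal vectors in the unit ball are nearly antipodal. They left the case $K\ge3$ open, observing that the dimension then affects the answer. Davison et al. (2024) proved consistency for bounded minimizers of the negative sampling loss, provided $d$ is at least the rank of the ideal score matrix, which is at least $K-1$ in the symmetric model. Harker & Bhaskara (2024) showed that the initial, almost linear phase of gradient descent separates communities even in one dimension. None of these results describes the optimum when the dimension is a real restriction. This leads to our question:

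> What geometry does the DeepWalk objective select when there are many more communities than dimensions?

A spectral objective selects almost nothing here. The informative eigenvalue of the symmetric SBM has multiplicity $K-1$. So every centered isotropic arrangement of the communities is an optimal spectral embedding of the expected graph, including one that puts $K-d-1$ communities at the origin. Any further structure must come from the nonlinearity.

The closest results on geometry concern softmax losses for vectors that are *required* to lie on a sphere. There the minimizers equidistribute as the number of points grows (Wang & Isola, 2020; Lu & Steinerberger, 2020). Lu and Steinerberger also noticed that the frame potential appears in the high temperature expansion. Jiang et al. (2023) studied the zero temperature limit, and Alcala et al. (2026) the range $d+2\le K\le2d$. For pairwise energies on the sphere, Cohn & Kumar (2007) proved that configurations such as the $E_8$ roots are universally optimal. Our problem has no sphere, no norm penalty and no preferred Euclidean structure. We have to show that a sphere forms at all.

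**Results.** Our results concern the softmax objective and the symmetric SBM with edge probabilities $p>q>0$.

1. Let $d\ge3$, fix $p/q$ and the window length, and let $K$ be large. For the ideal block co-occurrence matrix, the optimal node and context vectors nearly agree and nearly lie on a sphere, in suitable coordinates. The error is $\exp(-\Omega(K^{1/(d-1)}\log K))$. They approximate a design of maximum strength, and a cap of radius $K^{-1/(d-1)}$ holds only $O_d(1)$ communities. [Theorem 1.]

2. Let $d\ge3$, and suppose a tight design of strength at least four with $K$ points exists. For all sufficiently long windows, the optimal block solutions are exactly the tight designs. [Theorem 2.]

3. As our main result, we prove both statements for near optimal embeddings of the random graph, up to $o(n)$ exceptional vertices, when the expected degree is $\omega((\log n)^{d+3})$. The vectors may be arbitrarily long. [Theorem 7.]

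4. In the plane, the regular $K$-gon is a tight design but is not optimal for even $K\ge14$ and long windows. [Proposition 8.]

Section 2 sets up the problem, and Section 3 solves the block case. Section 4 relates random graphs to block matrices. Section 5 proves the main result, and Section 6 examines its hypotheses.

## 2 BACKGROUND AND PROBLEM SETUP

**Common Notation.** We write $\operatorname{av}_k$ for the average over $k\in[K]$. Tensors carry the Frobenius norm, and $\|\cdot\|_{\rm op}$ is the operator norm. For matrices, $M\cdot\Lambda=\sum_{i,j}M_{ij}\Lambda_{ij}$. The uniform probability measure on $S^{d-1}$ is $\sigma$, and the moments of a measure $\nu$ are $\nu_m=\int z^{\otimes m}d\nu$. Positive constants $c,C$ may change from line to line and depend only on $d$ unless we say otherwise.

### 2.1 Stochastic Block Model

The $n$ vertices form communities $V_1,\dots,V_K$ of size $n/K$. Edges appear independently, with probability $p$ inside a community and $q$ between communities, where $p>q>0$. Put
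$$\Delta=\frac nK\big(p+(K-1)q\big),\qquad \theta=\frac{p-q}{p+(K-1)q}.$$

### 2.2 DeepWalk

Let $A$ and $D$ be the adjacency and degree matrices. We use stationary walks of length $L$ and a window $T<L$. As the number of walks grows, the co-occurrence matrix, scaled to have total mass one, converges to
$$M=\frac1{2|E|}\sum_{s=1}^T\omega_s\,D(D^{-1}A)^s,\qquad \omega_s=\frac{L-s}{\sum_{s'=1}^T(L-s')};$$
see Harker & Bhaskara (2023, Lemma 1). We work with this limit. DeepWalk maximizes
$$\mathcal L(M;X,Y)=\sum_{i,j}M_{ij}\log\frac{e^{x_i\cdot y_j}}{\sum_l e^{x_i\cdot y_l}}$$
over node vectors $x_i\in\mathbb R^d$ and context vectors $y_j\in\mathbb R^d$. We denote the supremum by $\mathrm{OPT}(M)$.

The objective is unchanged by $x_i\mapsto Sx_i$, $y_j\mapsto S^{-\top}(y_j-y_0)$, for any invertible $S$ and any vector $y_0$. Solutions related in this way are called *equivalent*. A sphere in our statements is thus an ellipsoid in the original coordinates.

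The parameter that governs the problem is the *contrast* $\lambda=\sum_s\omega_s\theta^s$. Since $\omega_s\le2/T$ and $\theta/(1-\theta)=(p-q)/(Kq)$,
$$\lambda K\le\frac{2(p-q)}{qT}.\tag{1}$$
So for fixed $p/q$ the product $\lambda K$ is bounded, and $\lambda$ is small as soon as either $K$ or $T$ is large.

### 2.3 Spherical Designs

Unit vectors $z_1,\dots,z_K$, with repetitions allowed, form a *$t$-design* if $\operatorname{av}_kz_k^{\otimes m}=\sigma_m$ for all $m\le t$. The number $t$ is the *strength*. Let $t(d,K)$ be the largest strength of a $K$-point design in $S^{d-1}$. We use two known facts. The first is
$$cK^{1/(d-1)}\le t(d,K)+1\le CK^{1/(d-1)}.\tag{2}$$
The lower bound is due to Bondarenko et al. (2013) and the upper bound to Delsarte et al. (1977).

The second is also from Delsarte et al. (1977). They construct a polynomial $g_t$ of degree $t$ that is nonnegative on $[-1,1]$. It has $\lceil t/2\rceil$ distinct roots, all in $[-1,1)$ and of multiplicity at most two. For a unit vector $e$, every $t$-design satisfies
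$$K\ge g_t(1)\Big/\int g_t(e\cdot z)\,d\sigma(z).$$
The design is *tight* if equality holds. In that case $z_k\cdot z_l$ is a root of $g_t$ for all $k\ne l$.

The following tight designs exist and are unique up to isometry (see Cohn & Kumar, 2007, Table 1 and Appendix A).

| $d$ | $K$ | $t$ | Configuration |
|---|---|---|---|
| 3 | 12 | 5 | icosahedron |
| 6 | 27 | 4 | Schläfli configuration |
| 7 | 56 | 5 | 28 equiangular lines |
| 8 | 240 | 7 | $E_8$ roots |
| 22 | 275 | 4 | McLaughlin configuration |
| 23 | 552 | 5 | 276 equiangular lines |
| 23 | 4600 | 7 | neighbors of a Leech minimal vector |
| 24 | 196560 | 11 | Leech minimal vectors |

## 3 OPTIMAL EMBEDDINGS OF BLOCK CO-OCCURRENCES

Let $m_{kl}=1-\lambda+\lambda K\,\mathbb 1\{k=l\}$, and define $\overline M_{ij}=m_{kl}/n^2$ for $i\in V_k$, $j\in V_l$. If every vertex of $V_k$ receives the vectors $(x_k,y_k)$, then $\mathcal L(\overline M;X,Y)+\log n$ equals
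$$\Phi(x,y)=\operatorname{av}_k\Big[\lambda\,x_k\cdot y_k+(1-\lambda)\,x_k\cdot\bar y-\log\operatorname{av}_le^{x_k\cdot y_l}\Big],\qquad \bar y=\operatorname{av}_ly_l.$$
This function depends only on the matrix $(x_k\cdot(y_l-\bar y))_{k,l}$, which ranges over a closed set, and it tends to $-\infty$ as that matrix grows. So the maximum $\Phi^*\ge0$ is attained.

A solution is *normalized* if $\bar y=0$ and $\operatorname{av}_ky_ky_k^\top=I/d$. Any solution whose context vectors affinely span $\mathbb R^d$ is equivalent to a normalized one.

Our benchmark is a continuum of communities spread over the sphere. Put $Z(\beta)=\int e^{\beta e\cdot z}d\sigma(z)$, let $\beta>0$ solve $Z'(\beta)/Z(\beta)=\lambda$, and set
$$\mathcal I(\lambda)=\lambda\beta-\log Z(\beta).$$
The power series of $Z$ shows that, for small $\lambda$, we have $d\lambda\le\beta\le2d\lambda$ and $\mathcal I(\lambda)=d\lambda^2/2+O(\lambda^4)$.

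**Theorem 1.** *For every $d\ge3$ and $B>0$ there is $\lambda_0=\lambda_0(d,B)>0$ with the following property. Suppose that $0<\lambda\le\lambda_0$, $\lambda K\le B$ and $t=t(d,K)\ge4$. Then*
$$\mathcal I(\lambda)-\frac{4\beta^{t+1}}{(t+1)!}\le\Phi^*\le\mathcal I(\lambda).$$
*Every maximizer of $\Phi$ is equivalent to a normalized one. For every normalized maximizer there are unit vectors $z_1,\dots,z_K$ such that:*

*(a) $\|x_k/\beta-z_k\|^2+\|y_k-z_k\|^2\le C\beta^{t-3}$ for every $k$;*

*(b) $\|\operatorname{av}_kz_k^{\otimes m}-\sigma_m\|^2\le C\beta^{\,t+1-\max(m,4)}$ for $1\le m\le t$;*

*(c) every cap of radius $K^{-1/(d-1)}$ contains $z_k$ for at most $C$ indices $k$.*

**Remark.** By (1) and (2), the theorem covers two limits. If $p/q$ and $T$ are arbitrary constants, it applies for all large $K$, with $\beta=O(1/K)$ and $t=\Theta(K^{1/(d-1)})$. If instead $K$ and $p/q$ are fixed, $t(d,K)\ge4$ and $T\to\infty$, then every limit point of the normalized optima is an exact design of strength $t(d,K)$.

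For tight designs there is no error term.

**Theorem 2.** *Let $d\ge3$, and suppose $S^{d-1}$ contains a tight $t$-design with $K$ points, where $t\ge4$. There is $\lambda_1=\lambda_1(d,K)>0$ such that for each $0<\lambda\le\lambda_1$ the following holds for some $\tilde\beta>0$. The maximizers of $\Phi$ are exactly the solutions equivalent to $x_k=\tilde\beta c_k$, $y_k=c_k$, where $c_1,\dots,c_K$ is a tight $t$-design.*

The rest of this section proves Theorem 1. Theorem 2 uses the same lemmas and is proved in Appendix A.3.

### 3.1 Excluding Outliers

A Taylor expansion of $\Phi$ is not available at the outset. A competing solution may spend a whole dimension on a few communities, and their scores $x_k\cdot y_l$ need not be small. The next lemma shows that such solutions lose a constant fraction of the optimal value.

**Lemma 3.** *Let $\tau=-\log(1-\lambda)$. If the vectors $y_k$ have affine span of dimension $d'$, then $\Phi(x,y)\le d'(\tau-\lambda)$ for every $x$.*

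*Moreover, for $\varepsilon\in(0,1)$ and $B>0$ there is $\delta=\delta(\varepsilon,B)>0$ such that the following holds. If $\lambda\le\sqrt\varepsilon/4$, $\lambda K\le B$, and a normalized solution has $d\lambda\|y_k\|^2\ge\varepsilon$ for some $k$, then*
$$\Phi(x,y)\le d(\tau-\lambda)-\delta\lambda^2.$$

The proof, in Appendix A.1, builds a dual certificate from the stochastic localization process of Eldan (2013).

### 3.2 Comparison with a Measure on the Sphere

Write a solution as $x_k=\beta u_k$, $y_k=w_k$. Call it *$\varepsilon$-tame* if it is normalized and, for every $k$,
$$\beta\|w_k\|^2\le\varepsilon,\qquad\|u_k\|\le4\|w_k\|.$$
This implies $\beta\le\varepsilon$, because $\operatorname{av}_k\|w_k\|^2=1$.

Let $\nu$ be a probability measure on $S^{d-1}$ with $\nu_1=0$ and $\nu_2=I/d$. Assume that $Z_\nu(v)=\int e^{\beta v\cdot z}d\nu(z)$ takes a constant value $Z_0$ on the support of $\nu$. Jensen's inequality gives $Z_\nu\ge1$. With $b_m=\operatorname{av}_kw_k^{\otimes m}-\nu_m$, define the alignment, radial and moment errors
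$$\mathcal A=\operatorname{av}_k\|u_k-w_k\|^2,\qquad\mathcal R=\operatorname{av}_k(\|w_k\|^2-1)^2,\qquad\mathcal E=\sum_{m\ge1}\frac{\beta^m}{m!}\|b_m\|^2.$$
Define also the potential
$$U_\nu(u,w)=\log\frac{Z_\nu(u)}{Z_0}+\frac{Z_\nu(w)}{Z_0}-1-\lambda\beta(u\cdot w-1).$$

**Lemma 4.** *Let $\lambda\in(0,1)$ and $\beta>0$ be arbitrary, and let $\varepsilon\le1/20$. Every $\varepsilon$-tame solution satisfies*
$$\lambda\beta-\log Z_0-\Phi\ \ge\ \operatorname{av}_kU_\nu(u_k,w_k)+\frac{\mathcal E}{Z_0}-C\sqrt\varepsilon\Big(\mathcal E+\beta^2\mathcal A+\operatorname{av}_k(Z_\nu(u_k)-Z_0)^2\Big).$$

*Proof.* Put
$$F(v)=\operatorname{av}_le^{\beta v\cdot w_l}-Z_\nu(v)=\sum_{m\ge1}\frac{\beta^m}{m!}\langle v^{\otimes m},b_m\rangle.$$
The first expression gives $\int F\,d\nu=\operatorname{av}_kZ_\nu(w_k)-Z_0$. The second gives $\operatorname{av}_kF(w_k)-\int F\,d\nu=\mathcal E$. Hence, whenever $\operatorname{av}_kw_k=0$, we have the identity
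$$\lambda\beta-\log Z_0-\Phi=\operatorname{av}_kU_\nu(u_k,w_k)+\frac{\mathcal E}{Z_0}+\operatorname{av}_k\Big[\log\Big(1+\frac{F(u_k)}{Z_\nu(u_k)}\Big)-\frac{F(w_k)}{Z_0}\Big].\tag{3}$$

For a tame solution, every exponent in $F(u_k)$ is at most $4\varepsilon$ in absolute value, so $|F(u_k)|\le1/2$. Since $\log(1+s)\ge s-s^2$ for $|s|\le1/2$, the bracket in (3) is at least
$$-|F(u_k)-F(w_k)|-|F(u_k)|\,|Z_\nu(u_k)-Z_0|-F(u_k)^2.\tag{4}$$

Normalization gives $b_1=b_2=0$. By Cauchy–Schwarz, for $\beta\|v\|^2\le1$,
$$F(v)^2\le\mathcal E\sum_{m\ge3}\frac{(\beta\|v\|^2)^m}{m!}\le\mathcal E(\beta\|v\|^2)^3,$$
$$\|\nabla F(v)\|^2\le\mathcal E\sum_{m\ge3}\frac{m^2\beta^m\|v\|^{2m-2}}{m!}\le3\mathcal E\beta^3\|v\|^4.$$
The first bound gives $F(u_k)^2\le C\varepsilon^3\mathcal E$, which controls the last two terms of (4). The second, applied on the segment from $u_k$ to $w_k$, gives
$$|F(u_k)-F(w_k)|\le C\sqrt{\varepsilon\mathcal E}\,\beta\,\|w_k\|\,\|u_k-w_k\|.$$
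The average of the right side is at most $C\sqrt{\varepsilon\mathcal E\beta^2\mathcal A}\le C\sqrt\varepsilon(\mathcal E+\beta^2\mathcal A)$. □

The next lemma explains why a sphere forms. It is where $d\ge3$ is needed.

**Lemma 5.** *Let $d\ge3$, $\nu=\sigma$ and $\lambda=Z'(\beta)/Z(\beta)$. If $\varepsilon$ is small enough in terms of $d$, every $\varepsilon$-tame solution satisfies*
$$\operatorname{av}_kU_\sigma(u_k,w_k)\ge c(\beta^2\mathcal A+\beta^4\mathcal R),\qquad\operatorname{av}_k(Z_\sigma(u_k)-Z_0)^2\le C(\beta^2\mathcal A+\beta^4\mathcal R).$$

*Proof.* We have $Z_\sigma(v)=\varphi(\|v\|^2)$, where
$$\varphi(s)=1+\frac{\beta^2s}{2d}+\frac{\beta^4s^2}{8d(d+2)}+\dots=\prod_{m\ge1}\Big(1+\frac{\beta^2s}{j_m^2}\Big).$$
This is the classical product over the positive zeros $j_m$ of the Bessel function $J_{d/2-1}$. It shows that $\varphi''$ and $(\log\varphi)''$ are increasing on $[0,\infty)$. Evaluating them at zero,
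$$\varphi''\ge\frac{\beta^4}{4d(d+2)},\qquad(\log\varphi)''\ge-\frac{\beta^4}{2d^2(d+2)}.$$

Put $s=\|u\|^2$ and $r=\|w\|^2$. Then $-2(u\cdot w-1)=\|u-w\|^2-(s-1)-(r-1)$. Also $\varphi(1)=Z_0$ and $\varphi'(1)/\varphi(1)=\lambda\beta/2$. So the linear terms cancel when we expand $\log\varphi(s)$ and $\varphi(r)$ at $1$, leaving
$$U_\sigma(u,w)\ge\frac{\lambda\beta}2\|u-w\|^2+\frac{\beta^4}{8d(d+2)}\Big[\frac{(r-1)^2}{Z_0}-\frac2d(s-1)^2\Big].\tag{5}$$

Tameness gives $(s-r)^2\le25(\varepsilon/\beta)\|u-w\|^2$, and therefore
$$(s-1)^2\le\tfrac54(r-1)^2+125(\varepsilon/\beta)\|u-w\|^2.\tag{6}$$
For $d\ge3$ we have $\frac2d\cdot\frac54\le\frac56$, while $1/Z_0\ge e^{-\varepsilon}$. Substituting (6) into (5) and using $\lambda\ge\beta/(2d)$ proves the first claim. The second follows from (6), since $\varphi'\le C\beta^2$ on $[0,16\varepsilon/\beta]$. □

### 3.3 Proof of Theorem 1

**A competitor.** Take a $t$-design $(z_k)$ and put $x_k=\beta z_k$, $y_k=z_k$. The power series of $\operatorname{av}_le^{\beta z_k\cdot z_l}$ and $Z(\beta)$ agree through degree $t$. For $\beta\le1$ they therefore differ by at most $4\beta^{t+1}/(t+1)!$. Since $Z\ge1$, this proves the lower bound on $\Phi^*$. In particular, $\Phi^*\ge d\lambda^2/2-C\lambda^4$.

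**Maximizers are tame.** Fix $\varepsilon=\varepsilon(d)\le1/20$ so small that Lemmas 4 and 5 give
$$\mathcal I(\lambda)-\Phi\ge c(\beta^2\mathcal A+\beta^4\mathcal R+\mathcal E)\tag{7}$$
for all $\varepsilon$-tame solutions, with $\nu=\sigma$. We have $\tau-\lambda=\lambda^2/2+O(\lambda^3)$. So for small $\lambda_0$, the first part of Lemma 3 shows that every maximizer can be normalized. The second part, with $\varepsilon/2$ in place of $\varepsilon$, then shows that $\beta\|w_k\|^2\le2d\lambda\|w_k\|^2\le\varepsilon$ for all $k$.

Each $x_k$ maximizes the concave function $x\mapsto\lambda x\cdot w_k-\log\operatorname{av}_le^{x\cdot w_l}$, which vanishes at $0$. If $\|x\|\le\sqrt{\beta/\varepsilon}$, then $|x\cdot w_l|\le1$ for all $l$. The inequality $e^s\ge1+s+s^2/3$ on $[-1,1]$ then gives
$$\log\operatorname{av}_le^{x\cdot w_l}\ge\log\Big(1+\frac{\|x\|^2}{3d}\Big)\ge\frac{\|x\|^2}{4d}.$$
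So the function is negative for $4d\lambda\|w_k\|<\|x\|\le\sqrt{\beta/\varepsilon}$. This range is nonempty because $4\varepsilon<1$. By concavity, $\|x_k\|\le4d\lambda\|w_k\|\le4\beta\|w_k\|$, and the maximizer is $\varepsilon$-tame.

**The estimates.** Now (7) gives $\Phi^*\le\mathcal I(\lambda)$ and
$$\beta^2\mathcal A+\beta^4\mathcal R+\mathcal E\le\frac{C\beta^{t+1}}{(t+1)!}.\tag{8}$$
By (2), $K/(t+1)!\le C/t^2$. Hence, for every $k$,
$$\|u_k-w_k\|^2+(\|w_k\|^2-1)^2\le K(\mathcal A+\mathcal R)\le C\beta^{t-3}/t^2.$$
Taking $z_k=w_k/\|w_k\|$ proves (a). For $m\le t$, the same bound gives
$$\|w_k^{\otimes m}-z_k^{\otimes m}\|=\big|\|w_k\|^m-1\big|\le C\beta^{(t-3)/2},$$
and (8) gives $\|b_m\|^2\le C\beta^{t+1-m}$. This proves (b). Part (c) is deduced from (b) in Appendix A.2. □

## 4 FROM BLOCK MATRICES TO SPARSE GRAPHS

The *scores* of a solution are
$$\Lambda_{ij}=x_i\cdot y_j-\log\Big(\frac1n\sum_le^{x_i\cdot y_l}\Big).$$
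They do not change under equivalence, and $\mathcal L(M;X,Y)+\log n=M\cdot\Lambda$. A block solution has a $K\times K$ score matrix, defined in the same way.

Fix any sequence $\delta_n\to0$. We call a solution *near optimal* if $\mathcal L(M;X,Y)\ge\mathrm{OPT}(M)-\delta_n$.

**Theorem 6.** *Fix $d\ge2$, $K$, $T$, $L$ and $p/q>1$, and suppose $\Delta/(\log n)^{d+3}\to\infty$. With probability $1-o(1)$, we have $\mathrm{OPT}(M)=\Phi^*-\log n+o(1)$, and every near optimal solution has the following property. There are a maximizer of $\Phi$, with scores $\Lambda^*$, and sets $I_k,J_k\subseteq V_k$, all of the same size $(1-o(1))n/K$, such that for all $k,l$,*
$$\frac1{|I_k||J_l|}\sum_{i\in I_k,\,j\in J_l}|\Lambda_{ij}-\Lambda^*_{kl}|=o(1).\tag{9}$$
*The error terms are uniform over near optimal solutions.*

*Proof outline.* The vectors are unbounded, so we cannot take a net over them. Instead we use the fact that each row of a level set of $\Lambda$ is cut out by a halfspace. Such sets are close to unions of few rectangles, on which $M$ and $\overline M$ nearly agree. We then discard $o(n)$ rows and columns and average the scores over blocks, which preserves their low rank form. The details are in Appendix B.

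## 5 NEAR OPTIMAL SOLUTIONS TO MANY BLOCK SBM

**Theorem 7.** *Fix $d\ge3$, $K$, $T$, $L$ and $p/q>1$, and suppose $\Delta/(\log n)^{d+3}\to\infty$. The following statements hold with probability $1-o(1)$.*

1. *Suppose the hypotheses of Theorem 1 hold, as they do for every $T$ once $K\ge K_0(d,p/q)$. Then every near optimal solution is equivalent to one in which, for each $k$, all but $o(n)$ vertices $i\in V_k$ satisfy*
$$\|x_i/\beta-z_k\|^2+\|y_i-z_k\|^2\le C\beta^{t-3}+o(1).$$
*Here $z_1,\dots,z_K$ are unit vectors satisfying (b) and (c) of Theorem 1.*

2. *Suppose $S^{d-1}$ contains a tight design of strength at least four with $K$ points, and $T\ge T_0(d,K,p/q)$. Then the same holds with $\tilde\beta$ in place of $\beta$, with right side $o(1)$, and with $z_1,\dots,z_K$ a tight design.*

For example, take 240 communities, dimension eight and a long enough window. All but $o(n)$ vertices then gather in 240 separated clusters, one per community, located at a linear image of the $E_8$ root system.

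*Proof.* The conditions on $K$ and $T$ come from (1) and (2). By Theorems 1 and 2, it suffices to find an equivalent solution in which all but $o(n)$ vertices are within $o(1)$ of their community's vectors in a normalized maximizer.

Apply Theorem 6, and let $(x^*,y^*)$ be a normalized maximizer with scores $\Lambda^*$. By Theorem 1(a), for small $\lambda_0$, its vectors are bounded and the least eigenvalue of $\operatorname{av}_kx_k^*x_k^{*\top}$ is bounded below, uniformly over maximizers. Let $\hat x_k$ and $\hat y_l$ be the means of the vectors in $I_k$ and $J_l$, and set
$$S=d\operatorname{av}_l\,y_l^*\hat y_l^\top,\qquad y_0=\operatorname{av}_l\hat y_l.$$
Normalization gives
$$Sx_i=d\operatorname{av}_l\Big[y_l^*\,\frac1{|J_l|}\sum_{j\in J_l}\Lambda_{ij}\Big],\qquad x_k^*=d\operatorname{av}_l\,y_l^*\Lambda^*_{kl}.$$
By (9), the mean of $\|Sx_i-x_k^*\|$ over $I_k$ is $o(1)$. In particular $S\hat x_k=x_k^*+o(1)$, so $S$ is invertible. Finally,
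$$(S\hat x_k)\cdot S^{-\top}(y_j-y_0)=\frac1{|I_k|}\sum_{i\in I_k}\Lambda_{ij}-\operatorname{av}_{l'}\Lambda^*_{kl'}+o(1).$$
By (9), the right side differs from $x_k^*\cdot y_l^*$ by $o(1)$ in mean absolute value over $j\in J_l$. This holds for every $k$, so the mean of $\|S^{-\top}(y_j-y_0)-y_l^*\|$ over $J_l$ is $o(1)$. Markov's inequality finishes the proof. □

**Remark.** The optimal block solutions can be rescaled so that all vectors have length about $\sqrt\beta<1$. Theorem 7 therefore also describes near optimal solutions of the unit ball problem of Harker & Bhaskara (2023), under the same hypotheses.

## 6 THE ROLE OF THE HYPOTHESES

### 6.1 The Plane

The experiments of Harker & Bhaskara (2023) with three equal communities and unit vectors in the plane produce an equilateral triangle. One might expect regular polygons in general, since the regular $K$-gon is a tight $(K-1)$-design. For $d=2$, however, the two radial terms in (5) cancel to leading order, and the next order has the wrong sign.

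**Proposition 8.** *Let $d=2$, let $K\ge14$ be even, and let $c_1,\dots,c_K$ be the regular $K$-gon. For all sufficiently small $\lambda>0$, no solution of the form $x_k=\beta c_k$, $y_k=c_k$ maximizes $\Phi$.*

The proof is in Appendix C.

### 6.2 The Bound on $\lambda K$

Some relation between $\lambda$ and $K$ is needed in Theorem 1. To see this, fix $\lambda$ and let $K\to\infty$. Place $K-1$ communities on a design of maximum strength, as in Section 3.3. Give the last community the vectors $y=(2/\lambda)e$ and $x=se$, where $e$ is a unit vector and $s=(\log K)/(2/\lambda-1)$. Its term in $\Phi$ is at least $s-\log2$, and every other term is $\mathcal I(\lambda)+O(1/K)$. Thus $\Phi^*>\mathcal I(\lambda)$ for large $K$.

## 7 CONCLUSION

In dimensions three and higher, with small contrast and bounded $\lambda K$, the unconstrained DeepWalk objective arranges sufficiently many equal communities near a spherical design of maximum strength. When a tight design of strength at least four exists, it is the exact optimum for long windows. All pairs of communities are alike in the model, so this geometry comes entirely from the objective.

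Several cases remain open. We do not treat values of $K$ too small to support a 4-design, unequal communities, or negative sampling. Outside the tight cases we show that boundedly many communities can share a point, but not that all are separated. Our results concern near optimal solutions, and we do not show that gradient descent finds them.

## A DETAILED PROOFS FROM SECTION 3

### A.1 Proof of Lemma 3

We use the process of Eldan (2013), with pseudoinverses as in Eldan et al. (2020). The kernel $Q$ below is the resampling chain that Chen & Eldan (2022) associate with a localization process. We may assume $\bar y=0$.

**The process.** For weights $h_k\ge0$ with $\operatorname{av}_kh_k=1$, put
$$a=\operatorname{av}_kh_ky_k,\qquad\Gamma=\operatorname{av}_kh_k(y_k-a)(y_k-a)^\top,\qquad\xi_k=\Gamma^{-1/2}(y_k-a).$$
The inverse is taken on the range of $\Gamma$, and we set $\xi_k=0$ when $h_k=0$. Since $\Gamma\succeq(h_k/K)(y_k-a)(y_k-a)^\top$,
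$$h_k\|\xi_k\|^2\le K.\tag{10}$$
Start from $h_k(0)=1$ and solve $dh_k=h_k\,\xi_k\cdot dW$, where $W$ is a standard Brownian motion in $\mathbb R^d$.

On the relative interior of each face of the simplex, $\Gamma$ has constant range, so the coefficients are smooth. The solution is a bounded martingale and hence has a limit when it exits that interior. We restart it on the smaller face. This happens fewer than $K$ times, so the process is defined for all times.

Itô's formula gives $da=\Gamma^{1/2}dW$. It also shows that $\Gamma$ has drift $-\Gamma$, and that $h_k(y_k-a)$ has drift $-h_k(y_k-a)$. Since $1-e^{-\tau}=\lambda$, it follows that
$$\mathbb E[h_k(\tau)a_\tau]=\lambda y_k,\qquad\mathbb E\big[(a_\tau-a_s)(a_\tau-a_s)^\top\mid\mathcal F_s\big]=(1-e^{s-\tau})\Gamma_s.\tag{11}$$

**The certificate.** From now on, $h_k$ without an argument means $h_k(\tau)$. Let $Q_{kl}=\mathbb E[h_kh_l]$. Then $\operatorname{av}_lQ_{kl}=1$, and (11) gives $\operatorname{av}_lQ_{kl}y_l=\lambda y_k$. The Gibbs variational inequality, applied to each row, yields
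$$\Phi(x,y)\le\operatorname{av}_{k,l}Q_{kl}\log Q_{kl}.\tag{12}$$

Put $J_{kl}(s)=\int_0^s\xi_k\cdot\xi_l$ and $J_{kl}=J_{kl}(\tau)$. Products containing $h_kh_l$ are taken to be zero when $h_kh_l=0$. Until one of the two weights vanishes, $h_k(s)h_l(s)e^{-J_{kl}(s)}$ is the stochastic exponential of $\int(\xi_k+\xi_l)\cdot dW$. Stop it when either weight reaches $1/N$. By (10), the stopped process is a martingale. Letting $N\to\infty$ gives $\mathbb E[h_kh_le^{-J_{kl}}]\le1$.

Let $\psi(s)=e^s-1-s\ge0$. Expanding $\psi$ and using the last inequality, we obtain
$$Q_{kl}\log Q_{kl}\le\mathbb E[h_kh_lJ_{kl}]-\mathbb E\big[h_kh_l\,\psi(\log Q_{kl}-J_{kl})\big].\tag{13}$$
If $Q_{kl}=0$, all terms vanish. Next, by (11),
$$\operatorname{av}_{k,l}\mathbb E[h_kh_lJ_{kl}]=\int_0^\tau\mathbb E\big\|\Gamma_s^{-1/2}(a_\tau-a_s)\big\|^2ds\le d'\int_0^\tau(1-e^{s-\tau})\,ds=d'(\tau-\lambda).$$
Fubini's theorem applies here, because $2|\xi_k\cdot\xi_l|\le\|\xi_k\|^2+\|\xi_l\|^2$ and $\operatorname{av}_k\mathbb E[h_k\|\xi_k(s)\|^2]\le d'$. Together with (12) and (13), this proves the first claim.

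**The loss caused by an outlier.** Rescale the normalized solution so that $\Gamma_0=I$, and suppose $\lambda\|y_1\|^2\ge\varepsilon$. Write $h=h_1$, $J=J_{11}$ and $r=\varepsilon/48$. We claim that for some $c_0=c_0(\varepsilon,B)>0$,
$$\mathbb E[h\,\mathbb 1\{J\ge3r\}]\ge c_0\qquad\text{and}\qquad\mathbb E[h\,\mathbb 1\{J\le r\}]\ge c_0.\tag{14}$$
Whatever the value of $Q_{11}$, we have $|\log Q_{11}-J|\ge r$ throughout one of these two events. By (14) and Cauchy–Schwarz, the subtracted term in (13) is then at least $c_0^2\psi(-r)$ for $k=l=1$. This pair has weight $K^{-2}\ge\lambda^2/B^2$ in (12), so the second claim follows with $\delta=c_0^2\psi(-r)/B^2$.

To prove the first bound in (14), let $e=y_1/\|y_1\|$. The nonnegative supermartingale $e^\top\Gamma e$ ever exceeds $4$ with probability at most $1/4$. The martingale $e\cdot a$ has variance $\lambda$ at time $\tau$. By Doob's inequality, it reaches $\|y_1\|/2$ by that time with probability at most $4\lambda^2/\varepsilon\le1/4$. Outside these two events, and while $h_1(s)>0$,
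$$\|\xi_1\|^2\ge\frac{(e\cdot(y_1-a))^2}{e^\top\Gamma e}\ge\frac{\|y_1\|^2}{16}.$$
If $h_1$ stays positive, this gives $J\ge\tau\|y_1\|^2/16\ge3r$. If $h_1$ hits zero, then $J=\infty$, since $h_1$ is a stochastic exponential. Thus $\Pr[J\ge3r]\ge1/2$.

Let $s_1$ be the minimum of $\tau$ and the first time that $J_{11}(s)=3r$. Then $\mathbb E\,h_1(s_1)^2\le e^{3r}$. By optional stopping,
$$\mathbb E[h\,\mathbb 1\{J\ge3r\}]=\mathbb E[h_1(s_1)\mathbb 1\{J\ge3r\}]\ge\tfrac12-\sqrt{e^{1/16}-1}\ge\tfrac15.$$

For the second bound, the Dambis–Dubins–Schwarz theorem gives $h_1(s)=H(J_{11}(s))$. Here $H(v)=\exp(W'_v-v/2)$ for a standard real Brownian motion $W'$, possibly on an enlarged probability space. By (10),
$$\int_0^JH(v)\,dv=\int_0^\tau h_1(s)\|\xi_1(s)\|^2ds\le K\tau\le2B.$$
Consider the event that $H\ge1/2$ on $[0,r]$ and $\int_0^rH>2B$. It has positive probability, depending only on $r$ and $B$. On this event $J<r$ and $h\ge1/2$. This proves (14). □

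### A.2 Proof of Theorem 1(c)

Let $N=\lceil t/(2d)\rceil$, and consider the Jackson-type kernel
$$g(\cos\phi)=\Big(\frac{\sin(N\phi/2)}{N\sin(\phi/2)}\Big)^{2d}.$$
The polynomial $g$ has degree $d(N-1)\le t/2$. It satisfies $0\le g(\cos\phi)\le\min\{1,(\pi/N\phi)^{2d}\}$, and $g(\cos\phi)\ge(2/\pi)^{2d}$ for $\phi\le\pi/N$. For any unit vector $e$, it follows from (2) that
$$\int g(e\cdot z)\,d\sigma\le CN^{1-d}\le C/K.$$

Since $|g|\le1$ on $[-1,1]$, its Chebyshev expansion shows that the absolute values of its monomial coefficients sum to at most $C^t$. For $m\le t/2$ and $t\ge4$, we have $t+1-\max(m,4)\ge t/4$. So for small $\lambda_0$, part (b) gives
$$\operatorname{av}_kg(e\cdot z_k)\le C/K+(C\beta^{1/8})^t\le C/K+2^{-t}\le C/K.$$
Each cap of radius $\pi/N$ therefore contains at most $C$ of the points. By (2), boundedly many such caps cover a cap of radius $K^{-1/(d-1)}$. □

### A.3 Proof of Theorem 2

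In this proof, constants may depend on $d$ and $K$. We take $\lambda_1\le\min\{\lambda_0(d,1),1/K\}$, so that Theorem 1 applies.

**Tight designs are stationary.** Let $\nu$ be the uniform measure on a tight $t$-design $(c_k)$. Every inner product $c_k\cdot c_l$ is $1$ or a root of $g_t$. On this set, $e^{\beta s}$ agrees with a polynomial of degree at most $\lceil t/2\rceil\le t-1$. By the design property, $Z_\nu(c_k)$ and $\nabla Z_\nu(c_k)$ can thus be computed by integrating polynomials over the sphere. Rotational symmetry gives
$$Z_\nu(c_k)=\tilde Z(\beta),\qquad\nabla Z_\nu(c_k)=\beta\tilde Z'(\beta)c_k,$$
where $\tilde Z$ depends neither on $k$ nor on the choice of tight design.

Define $\tilde\beta$ by $\tilde Z'(\tilde\beta)/\tilde Z(\tilde\beta)=\lambda$. Then $\tilde\beta\sim d\lambda$ as $\lambda\to0$. For the rest of the proof we write $\beta$ for $\tilde\beta$. Every tight design has objective value $\lambda\beta-\log\tilde Z(\beta)$, and $U_\nu$ vanishes together with its gradient at each point $(c_k,c_k)$.

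**Tight designs are rigid.** Let $(\beta u,w)$ be a normalized maximizer, and put
$$\mathcal N=\mathcal A+\mathcal R+\sum_{m=3}^t\|\operatorname{av}_kw_k^{\otimes m}-\sigma_m\|^2.$$
By Theorem 1, $\mathcal N\to0$ as $\lambda\to0$, uniformly over maximizers. We claim that some tight design $(c_k)$ satisfies
$$\|u_k-c_k\|^2+\|w_k-c_k\|^2\le C\mathcal N\quad\text{for all }k.\tag{15}$$

Let $z_k=w_k/\|w_k\|$, which is within $O(\sqrt{\mathcal N})$ of both $u_k$ and $w_k$. For $m\le t$,
$$\operatorname{av}_{k,l}(z_k\cdot z_l)^m-\int(e\cdot z)^md\sigma=\|\operatorname{av}_kz_k^{\otimes m}-\sigma_m\|^2=O(\mathcal N).$$
Tightness then gives $\operatorname{av}_{k,l}g_t(z_k\cdot z_l)=g_t(1)/K+O(\mathcal N)$. The diagonal terms account for $g_t(1)/K$, so $g_t(z_k\cdot z_l)=O(\mathcal N)$ whenever $k\ne l$.

The roots of $g_t$ have multiplicity at most two. Hence the Gram matrix of $(z_k)$ is within $O(\sqrt{\mathcal N})$ of a matrix with unit diagonal whose other entries are roots of $g_t$. There are finitely many such matrices. By compactness, one that occurs for arbitrarily small $\mathcal N$ is the Gram matrix of a $t$-design. So for small $\lambda$ there is a tight design with $z_k\cdot z_l=c_k\cdot c_l+O(\sqrt{\mathcal N})$.

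The matrix $S=d\operatorname{av}_kc_kz_k^\top$ then satisfies $Sz_l=c_l+O(\sqrt{\mathcal N})$. Comparing second moments gives $SS^\top=I+O(\sqrt{\mathcal N})$, so $S$ is within $O(\sqrt{\mathcal N})$ of an orthogonal matrix. Applying the inverse of that matrix to $(c_k)$ proves (15).

**The error vanishes.** Let $\nu$ be uniform on the design in (15). Define $U_\sigma$ with the present $\beta$, using $Z'(\beta)/Z(\beta)=\lambda+O(\beta^t)$ in place of $\lambda$. Lemma 5 then applies to $U_\sigma$.

Since $\nu$ is a $t$-design, both $Z_\nu-Z_\sigma$ and $U_\nu-U_\sigma$ are $O(\beta^{t+1})$ in $C^2$ on bounded sets. Both potentials vanish with their gradients at $(c_k,c_k)$. By (15),
$$U_\nu(u_k,w_k)\ge U_\sigma(u_k,w_k)-C\beta^{t+1}\mathcal N,$$
$$|Z_\nu(u_k)-\tilde Z(\beta)|\le|Z_\sigma(u_k)-Z(\beta)|+C\beta^{t+1}\sqrt{\mathcal N}.$$
For any fixed $\varepsilon$, the maximizer is $\varepsilon$-tame once $\lambda$ is small. Lemma 4 for $\nu$, combined with Lemma 5, now gives
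$$0\ge\Phi(\beta c,c)-\Phi(\beta u,w)\ge c'(\beta^2\mathcal A+\beta^4\mathcal R+\mathcal E)-C\beta^{t+1}\mathcal N\ge(c''\beta^t-C\beta^{t+1})\mathcal N$$
for constants $c',c''>0$. The last step uses $t\ge4$. For small $\beta$ this forces $\mathcal N=0$, and (15) gives $u_k=w_k=c_k$.

A maximizer exists and all tight designs have the same value, so all of them are maximizers. □

## B DETAILS OF SECTION 4

We prove Theorem 6. Constants here may depend on all the fixed parameters.

**Step 1: a spectral bound.** Let $P$ be the block matrix of edge probabilities, and put $\eta=\sqrt{(\log n)/\Delta}$. With probability $1-o(1)$, every degree is $\Delta(1+O(\eta))$, by the Chernoff bound. Also $\|A-\mathbb EA\|_{\rm op}=O(\sqrt{np})$ with probability $1-o(1)$ whenever $np\ge\log n$ (Lei & Rinaldo, 2015, Theorem 5.2).

On these events, $D^{-1}A=P/\Delta+O(\eta)$ and $nD/(2|E|)=I+O(\eta)$ in operator norm. Since $\sum_s\omega_s(P/\Delta)^s=n\overline M$, we get $\|n(M-\overline M)\|_{\rm op}\le C\eta$. Viewing both matrices as measures on pairs, for all vertex sets $I,J$ we have
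$$|(M-\overline M)(I\times J)|\le C\eta\sqrt{|J|/n}.\tag{16}$$
The rest of the proof is deterministic. Applying (16) to an optimal block solution gives $\mathrm{OPT}(M)+\log n\ge\Phi^*-o(1)$.

**Step 2: level sets.** We combine a geometric partition with (16), in the spirit of Fox et al. (2012). The partition theorem of Matoušek (1992) gives the following. For $1<r\le n/2$, any $n$ points in $\mathbb R^d$ can be divided into $O(r)$ classes, each of size at most $2n/r$, so that every open halfspace splits only $O(r^{1-1/d})$ classes.

Fix a solution and a level $s$, and let $H=\{(i,j):\Lambda_{ij}>s\}$. Row $i$ of $H$ is empty, full, or cut out from the points $y_j$ by an open halfspace. We may assume the points are distinct, since slightly raising the thresholds and then perturbing the points leaves $H$ unchanged.

Pair each class with the rows that contain it, and let $H^-$ be the union of these rectangles. Define $H^+$ in the same way, using the rows that meet the class. Then $H^-\subseteq H\subseteq H^+$ and $\overline M(H^+\setminus H^-)\le Cr^{-1/d}$. By (16), $|(M-\overline M)(H^\pm)|\le C\eta\sqrt r$. Choosing $r=\eta^{-2d/(d+2)}$ gives
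$$|(M-\overline M)(H)|\le C\eta^{2/(d+2)}.$$

Put $R=\log n$ and $\Lambda'=\max(\Lambda,-R)$. Since $\Lambda\le R$, integrating over $s\in[-R,R]$ gives
$$M\cdot\Lambda\le M\cdot\Lambda'\le\overline M\cdot\Lambda'+CR\,\eta^{2/(d+2)}=\overline M\cdot\Lambda'+o(1).\tag{17}$$
The last step uses the assumption on $\Delta$.

**Step 3: a rectangle without extreme scores.** Suppose $M\cdot\Lambda\ge\Phi^*-o(1)$, as holds for every near optimal solution. Each row of $(e^{\Lambda_{ij}})$ has mean one, so the positive part of $\Lambda$ has mean at most one. Since $1-\lambda\le m_{kl}\le K$, inequality (17) then shows that $|\Lambda'|$ has bounded mean. So for $0<s<R$, at most a $C/s$ fraction of pairs have $|\Lambda_{ij}|>s$.

Each row of $\Lambda$ is a linear function of $v_j=(y_j,1)\in\mathbb R^{d+1}$. Sample $N=\lceil R^{1/3}\rceil$ columns independently and uniformly. Call a column $j$ *good* if $v_j$ is a combination of the sampled vectors with coefficients in $[-1,1]$. Call a row *good* if its sampled entries are at most $R/N$ in absolute value.

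Among any $N+1$ vectors, choose a basis of their span with maximum volume. By Cramer's rule, it represents all of them with coefficients in $[-1,1]$; this is the barycentric spanner of Awerbuch & Kleinberg (2008). By exchangeability, the expected fraction of bad columns is at most $(d+1)/(N+1)$. The expected fraction of bad rows is at most $CN^2/R$. Fix a sample for which both fractions are $o(1)$.

On good rows and columns we have $|\Lambda_{ij}|\le R$, so $\Lambda'=\Lambda$ there. Choose sets $I_k\subseteq V_k$ of good rows and $J_k\subseteq V_k$ of good columns, all of size $(1-\gamma)n/K$, with $\gamma=o(1)$.

**Step 4: averaging over blocks.** For a $K\times K$ matrix $\Theta$, let
$$\Psi(\Theta)=\operatorname{av}_{k,l}\big[m_{kl}\Theta_{kl}-e^{\Theta_{kl}}+1\big].$$
Let $\mathcal G$ be the set of matrices of the form $\Theta_{kl}=x_k\cdot y_l-\alpha_k$. These are the matrices whose rank is at most $d$ after each row is centered, so $\mathcal G$ is closed. Maximizing $\Psi$ over the $\alpha_k$ gives $\Phi(x,y)$. Hence $\max_{\mathcal G}\Psi=\Phi^*$, and the maximizers are the score matrices of maximizers of $\Phi$. Also $\Psi(\Theta)\to-\infty$ as $\|\Theta\|\to\infty$.

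Let $\Theta_{kl}$ be the mean of $\Lambda$ over $I_k\times J_l$. Then $\Theta\in\mathcal G$. The quantity $\overline M\cdot\Lambda'$ is the mean over all pairs of $n^2\overline M_{ij}\Lambda'_{ij}-e^{\Lambda_{ij}}+1$, and this expression is bounded above by a constant. The discarded pairs therefore contribute at most $C\gamma$. With $\psi(s)=e^s-1-s$, we obtain
$$\overline M\cdot\Lambda'\le(1-\gamma)^2\Big(\Psi(\Theta)-\operatorname{av}_{k,l}\frac{e^{\Theta_{kl}}}{|I_k||J_l|}\sum_{i\in I_k,\,j\in J_l}\psi(\Lambda_{ij}-\Theta_{kl})\Big)+C\gamma.$$

Together with (17), this gives $\mathrm{OPT}(M)+\log n\le\Phi^*+o(1)$. For a near optimal solution, it also shows that $\Psi(\Theta)\ge\Phi^*-o(1)$ and that the subtracted term is $o(1)$. By compactness, $\Theta$ is within $o(1)$ of a maximizer $\Lambda^*$, and in particular it is bounded. Since $\psi(s)\ge c\min(s^2,|s|)$, equation (9) follows. □

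## C DETAILS OF SECTION 6

We prove Proposition 8. Constants may depend on $K$. Index the polygon cyclically, and let $\nu$ be uniform on it. The function $\beta\mapsto\Phi(\beta c,c)$ is strictly concave, so it suffices to consider $\beta=\tilde\beta$, defined as in Appendix A.3.

Let $\ell=Z'(\beta)/Z(\beta)$, let $\ell'$ be its derivative in $\beta$, and put $\alpha=\ell/(\beta\ell')$. For small $\eta$, perturb the polygon to
$$u_k=\big(1+(-1)^k\alpha\eta\big)c_k,\qquad w_k=\big(1+(-1)^k\eta\big)c_k.$$
Since $\operatorname{av}_kw_k=0$, identity (3) applies.

We have $\operatorname{av}_k(-1)^kc_k^{\otimes m}=0$ for $m<K/2$, so $b_m=O(\eta^2)$ for those $m$. It follows that $\mathcal E=O(\beta^{K/2}\eta^2+\eta^4)$, and that $F$ and $\nabla F$ are $O(\beta^{K/2}\eta+\eta^2)$ on bounded sets. Since $u_k-w_k$ and $Z_\nu(u_k)-Z_0$ are $O(\eta)$, the last two terms of (3) are $O(\beta^{K/2}\eta^2+\eta^3)$.

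As in Appendix A.3, replacing $U_\nu$ by $U_\sigma$ costs $O(\beta^K\eta^2)$. A second order expansion gives
$$U_\sigma(u_k,w_k)=\frac{\beta^2\eta^2}{2\ell'}\Big(\ell'\,\frac{Z''}{Z}-\frac{\ell^2}{\beta^2}\Big)+O(\eta^3).$$
In dimension two, $Z''/Z=1-\ell/\beta$ and $\ell=\beta/2-\beta^3/16+\beta^5/96+O(\beta^7)$. Hence
$$\ell'\,\frac{Z''}Z=\frac14-\frac{\beta^2}{16}+\frac{7\beta^4}{768}+O(\beta^6),\qquad\frac{\ell^2}{\beta^2}=\frac14-\frac{\beta^2}{16}+\frac{11\beta^4}{768}+O(\beta^6).$$
Since $K/2\ge7$, we conclude that
$$\Phi(\beta c,c)-\Phi(\beta u,w)=\Big(-\frac{\beta^6}{192}+O(\beta^7)\Big)\eta^2+O(\eta^3).$$
This is negative when first $\beta$ and then $\eta$ is chosen small. □
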